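# Random-Order Linear Coordinate-Descent Message Passing Beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

In this letter, we ask which positive-definite systems the linear coordinate-descent (LiCD) algorithm solves when each step updates one message, chosen independently and uniformly. Suppose that the matrix has unit diagonal, that its off-diagonal entries are at most $\mu$ in magnitude, and that their squares sum to at most $\sigma$ in every row, where $\mu(1-\mu)\le\sigma<1$. We prove convergence, in mean square and almost surely, for every positive relaxation factor below $4(1-\sigma)(1-\mu)^2/(2-\sigma)$. As a worst-case mean-square bound, this is sharp up to the factor $(1-\mu)^2$. In the limit of small entries, the unrelaxed algorithm therefore has threshold $\sigma=2/3$, whereas the min-sum algorithm can lack an admissible fixed point as soon as $\sigma>1/4$. For the Jacobi algorithm under the same schedule, the worst-case mean-square threshold is exactly $\sigma=\sqrt2$, with no restriction on the size of the entries.

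## 1 Introduction

We study the distributed computation of

$$x^*=\arg\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\tfrac12x^\top Jx-h^\top x,\tag{1.1}$$

where $J$ is symmetric positive definite with unit diagonal. Each variable belongs to a node of a graph $G=(V,E)$, whose edges are the nonzero entries of $R=I-J$. We assume that $E\ne\emptyset$.

Zhang and Heusdens (2012a) introduced the LiCD algorithm for sensor networks in which transmissions are costly. It sends one number per message, where the min-sum algorithm sends two. They proved convergence when $J$ is walk-summable, that is, when the matrix $\bar R=[|R_{ij}|]$ has spectral radius below 1. Their asynchronous model updates one randomly selected directed edge at a time. In their asynchronous experiments, the algorithm failed on some matrices that are not walk-summable, and they contrasted this with the Gauss-Seidel algorithm, which never fails but relies on broadcasts.

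Walk-summability is also the standard condition for the min-sum algorithm (Malioutov, Johnson, & Willsky, 2006), and it characterizes convergence of the Jacobi algorithm under arbitrary delays (Chazan & Miranker, 1969). Later work goes beyond it in three ways. The first changes the algorithm, by feedback (Zhang & Heusdens, 2012b) or reweighting (Ruozzi & Tatikonda, 2013). The second gives spectral-radius tests for the min-sum algorithm on a given instance (Su & Wu, 2015), including mean-square tests for random schedules (Li & Wu, 2019).

The third randomizes the Gauss-Seidel algorithm and bounds the delays (Avron, Druinsky, & Gupta, 2015; Carson & Ma, 2026). When the delay is comparable to one sweep, these bounds constrain absolute row sums. Euclidean row norms enter the related bound of Liu, Wright, Ré, Bittorf, and Sridhar (2015), for delays up to order $\sqrt n$. In the single-message model, by contrast, a typical message is a full sweep old.

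We ask what separates success from failure for the LiCD algorithm in random order. For $\sigma>0$ and $0<\mu<1$, let $\mathcal J(\sigma,\mu)$ be the class of positive-definite matrices, of any size and with unit diagonal, such that

$$\sum_{j\ne i}J_{ij}^2\le\sigma\quad\text{for all }i,\qquad |J_{ij}|\le\mu\quad\text{for all }i\ne j.\tag{1.2}$$

Every node can check these two inequalities on its own row. They bound neither $\rho(\bar R)$ nor the largest eigenvalue of $J$. We show that the worst-case critical relaxation factor over this class is

$$\omega_*(\sigma)=\frac{4(1-\sigma)}{2-\sigma},$$

up to a factor $(1-\mu)^2$, provided that $\mu(1-\mu)\le\sigma<1$. The unrelaxed algorithm corresponds to $\omega_*(2/3)=1$. We know of no earlier explicit condition under which the unmodified LiCD algorithm converges on a whole class of matrices with unbounded $\rho(\bar R)$.

Section 2 sets up the model and a mean-square criterion. Section 3 proves convergence, and section 4 proves sharpness. Section 5 treats the Jacobi and min-sum algorithms, and section 6 concludes.

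## 2 Random-Order Message Passing

**2.1 Updating Expressions.** Let $\vec E$ be the set of directed edges, and let $M=|\vec E|$. The message from $j$ to $i$ is a number $z_{ji}$, and node $i$ holds the estimate $\hat x_i=h_i+\sum_{j\in N(i)}z_{ji}$. We write $b_i$ and $u_a$ for the unit vectors of $\mathbb R^n$ and $\mathbb R^M$. Define matrices $H$ and $W$ by

$$(Hx)_{ji}=x_i,\qquad (Wz)_{ji}=R_{ij}z_{ij}.$$

Then $W$ is symmetric and invertible, $\|W\|=\max|R_{ij}|<1$, and

$$\hat x=h+H^\top z,\qquad H^\top WH=R,\qquad H^\top W^2H=D,$$

where $D$ is diagonal with $D_{ii}=\sum_jR_{ij}^2$.

The LiCD update (Zhang & Heusdens, 2012a, equation 2.15) replaces $z_{ji}$ by

$$\frac{R_{ij}^2(\hat x_i-z_{ji})+R_{ij}(\hat x_j-z_{ij})}{1-R_{ij}^2}.$$

The Jacobi update replaces it by $R_{ij}\hat x_j$. In both cases, the change in message $a$ is component $a$ of

$$\delta=B(WH\hat x-z),\qquad B=\begin{cases}(I-W)^{-1}&\text{(LiCD)},\\ I&\text{(Jacobi)}.\end{cases}$$

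At each step $k$, we draw $a\in\vec E$ uniformly, independent of the past, and set

$$z^{(k+1)}=z^{(k)}+\omega\,\delta^{(k)}_a u_a.\tag{2.1}$$

Here $\omega>0$ is a relaxation factor, and $\omega=1$ gives the unmodified algorithm. Each step transmits one number.

The vector $z^*=WHx^*$ is a fixed point with estimate $x^*$. Put $e=z-z^*$, and from now on write $x=\hat x-x^*=H^\top e$. Then

$$\delta=Le,\qquad L=B(WHH^\top-I).$$

**2.2 A Mean-Square Criterion.** We call $L$ stable if all its eigenvalues have negative real part. For a quadratic form $Q$, let $\dot Q$ denote its derivative along the flow $\dot e=Le$. Expanding equation 2.1 gives

$$M\big(\mathbb E[Q(e^{(k+1)})\mid e^{(k)}=e]-Q(e)\big)=\omega\dot Q(e)+\omega^2\sum_aQ(u_a)\delta_a^2.\tag{2.2}$$

When $L$ is stable, define

$$P(e)=\int_0^\infty\|L\exp(tL)e\|^2dt,\qquad \Gamma_a=P(u_a).$$

The following is a version of the standard criterion for linear systems with multiplicative noise (see, e.g., Elia, 2005).

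**Lemma 1.** *Let $L$ be stable.*

*(a) If $\omega\Gamma_a<1$ for all $a$, then $\mathbb E\|e^{(k)}\|^2$ decays geometrically, and $e^{(k)}\to0$ almost surely.*

*(b) If $\omega\Gamma_a>1$ and $\omega B_{aa}<2$ for all $a$, then $\mathbb E\|x^{(k)}\|^2$ is unbounded for every $e^{(0)}\ne0$.*

**Proof.** The form $P$ is positive definite, and $\dot P=-\|\delta\|^2$. For $Q=P$, the right side of equation 2.2 is

$$-\omega\sum_a(1-\omega\Gamma_a)\delta_a^2.\tag{2.3}$$

Since $L$ is invertible, $\|\delta\|^2$ is comparable to $P(e)$. In case a, $\mathbb EP(e^{(k)})$ therefore decays geometrically. It is then summable, which gives almost sure convergence.

In case b, $\mathbb EP(e^{(k)})\to\infty$. Write one step as $e\mapsto T_ae+\omega(BWHx)_au_a$, where $T_ae=e-\omega(Be)_au_a$. With $\|e\|_B^2=e^\top Be$, we have

$$\|T_ae\|_B^2=\|e\|_B^2-\omega(2-\omega B_{aa})(Be)_a^2.$$

Thus $T_a$ is a strict contraction in mean square. By Minkowski's inequality, a bound on $\mathbb E\|x^{(k)}\|^2$ would give a bound on $\mathbb E\|e^{(k)}\|^2$, which is impossible. ∎

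## 3 Convergence of the LiCD Algorithm

Throughout this section, $B=(I-W)^{-1}$ and $J\in\mathcal J(\sigma,\mu)$ with $\sigma<1$. We abbreviate

$$\epsilon=1-\sigma,\qquad\tau=\sqrt\epsilon,\qquad\nu=1-\mu.$$

We first prove that $L$ is stable and then bound $\Gamma_a$.

**3.1 A Function That Decreases Along the Mean Flow.** Define

$$U(e)=x^\top Jx+\delta^\top(I-W)\delta.$$

Half of the first term is $f(\hat x)-f(x^*)$. Half of the second is the sum, over all edges, of the amounts by which the pairwise minimizations of the LiCD algorithm would lower their local objectives, starting from $\hat x$.

**Lemma 2.** *The form $U$ is positive definite, and*

$$\dot U\le-2\|Jx\|^2-2\epsilon\|\delta\|^2.\tag{3.1}$$

*Consequently, $L$ is stable and $P\le U/(2\epsilon)$.*

**Proof.** We have $(I-W)\delta=WHx-e$. Hence $x=0$ and $\delta=0$ force $e=0$, so $U$ is positive definite and the right side of equation 3.1 is negative definite.

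Put $m=H^\top W\delta$. Applying $H^\top$ to the same relation gives $H^\top\delta=m-Jx$. Along the flow, $\dot x=m-Jx$ and $(I-W)\dot\delta=WH\dot x-\delta$. Therefore

$$\tfrac12\dot U=(Jx+m)^\top(m-Jx)-\|\delta\|^2=\|m\|^2-\|Jx\|^2-\|\delta\|^2.$$

Since $\|WH\|^2=\|D\|\le\sigma$, we have $\|m\|^2\le\sigma\|\delta\|^2$, which proves equation 3.1. Stability follows from Lyapunov's theorem, and the bound on $P$ follows by integration. ∎

**3.2 Response to a Single Message.** Fix $a=[j,i]$, and put $r=R_{ij}$. For $\operatorname{Re}s\ge0$, define

$$\Delta(s)=L(sI-L)^{-1}u_a,\qquad \zeta=\Delta+u_a,\qquad X=H^\top\zeta.$$

These functions are bounded and analytic, and Parseval's identity gives

$$\Gamma_a=\frac1{2\pi}\int_{\mathbb R}\|\Delta(\mathrm i\theta)\|^2d\theta.$$

The relation $L\zeta=s\Delta$ can be written as

$$(I+sB^{-1})\Delta=WHX-u_a.\tag{3.2}$$

We will bound $\|\Delta\|^2$ by the real part of an analytic function and then use Poisson's formula. If $F$ is bounded and analytic for $\operatorname{Re}s\ge0$ and real on the real axis, this formula states that

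$$\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}F(\mathrm i\theta)}{\alpha^2+\beta^2\theta^2}\,d\theta=\frac{F(\alpha/\beta)}{2\alpha\beta},\qquad\alpha,\beta>0.\tag{3.3}$$

The function we need is

$$\Phi(s)=1+\sigma(X_i+\Delta_a)-2rX_j.$$

**Lemma 3.** *For $s=\mathrm i\theta$, and with $\dagger$ denoting conjugate transposition,*

$$\epsilon\|\Delta\|^2+\theta^2\|(I-W)\Delta\|^2=\operatorname{Re}\Phi-X^\dagger(\sigma I-D)X.\tag{3.4}$$

**Proof.** By continuity, we may assume that $\theta\ne0$. The matrices $S=HH^\top-I$ and $K=W^{-1}-I$ are real and symmetric. Multiplying equation 3.2 by $W^{-1}$ gives

$$S\zeta=(1+s)K\zeta-sKu_a.$$

Put $\alpha=\zeta^\dagger K\zeta\in\mathbb R$ and $\beta=u_a^\top K\zeta$. The number $\zeta^\dagger S\zeta=(1+s)\alpha-s\bar\beta$ is real, which forces $\alpha=\operatorname{Re}\beta$. It follows that

$$\zeta^\dagger S\zeta=\operatorname{Re}\big((1+s)\beta\big)=\operatorname{Re}\,u_a^\top S\zeta.$$

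This says that $\|X\|^2-\|\zeta\|^2=\operatorname{Re}(X_i-\zeta_a)$. Substituting $\zeta=\Delta+u_a$, we obtain

$$\|X\|^2=\|\Delta\|^2+\operatorname{Re}(X_i+\Delta_a).\tag{3.5}$$

Next, take squared norms in equation 3.2. Since $(WHX)_a=rX_j$,

$$\|\Delta\|^2+\theta^2\|(I-W)\Delta\|^2=X^\dagger DX-2r\operatorname{Re}X_j+1.$$

Writing $D=\sigma I-(\sigma I-D)$ and inserting equation 3.5 completes the proof. ∎

To evaluate $\Phi$ on the real axis, we eliminate the edge variables, as is done in the weighted Ihara-Bass formula (Watanabe & Fukumizu, 2009). For $s>0$, define

$$C=(I+s(I-W))^{-1},\qquad Z=I+J/s-H^\top WCWH,\qquad g=H^\top CWu_a.$$

The identity $(1+s)C=I+sCW$ gives

$$(1+s)(I-H^\top CWH)=sZ,\qquad(1+s)H^\top Cu_a=b_i+sg.\tag{3.6}$$

These two relations do not require $\sigma<1$.

**Lemma 4.** *Let $p=b_i-(r/\sigma)b_j$ and $q=g-(r/\sigma)b_j$. If $s>0$ and $Z$ is invertible, then*

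$$\Phi(s)=1-\sigma C_{aa}+\sigma\big(p^\top Z^{-1}p-q^\top Z^{-1}q\big).\tag{3.7}$$

**Proof.** Equation 3.2 gives $\Delta=C(WHX-u_a)$, so that $\Delta_a=g^\top X-C_{aa}$. Substituting this expression for $\Delta$ into $X=H^\top\Delta+b_i$ and using equation 3.6, we find $ZX=b_i-g=p-q$. Finally,

$$\Phi=1-\sigma C_{aa}+\big(\sigma b_i+\sigma g-2rb_j\big)^\top X=1-\sigma C_{aa}+\sigma(p+q)^\top X,$$

and $Z$ is symmetric. ∎

We also need a bound that holds for any $\sigma>0$. For $c>0$ and $y\in\mathbb R$,

$$\begin{aligned}c\,p^\top(cI+J)^{-1}p&=\min_{v}\big(\|p-Jv\|^2+c\,v^\top Jv\big)\\&\le1+\frac{r^2}{\sigma^2}-2y\Big(1+\frac{r^2}\sigma\Big)+y^2(1+\sigma+c).\end{aligned}\tag{3.8}$$

The equality follows by diagonalizing $J$. For the inequality, take $v=yb_i$, and use $p^\top Jb_i=1+r^2/\sigma$ and $\|Jb_i\|^2\le1+\sigma$.

**Lemma 5.** *If $\sigma\ge\mu(1-\mu)$, then $\Gamma_a\le1/(\nu^2\omega_*(\sigma))$ for all $a$.*

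**Proof.** Since $I-W\succeq\nu I$ and $D\preceq\sigma I$, lemma 3 gives $(\tau^2+\nu^2\theta^2)\|\Delta\|^2\le\operatorname{Re}\Phi$. By equation 3.3,

$$2\nu\Gamma_a\le\Phi(\tau/\nu)/\tau.\tag{3.9}$$

At $s=\tau/\nu$, we have $C\preceq I/(1+\tau)$. As $\sigma/(1+\tau)=1-\tau$, it follows that

$$Z\succeq\tau I+(\nu/\tau)J\succ0.$$

We may therefore drop the term in $q$ from equation 3.7 and use $Z^{-1}\preceq\tau(\epsilon I+\nu J)^{-1}$. Equation 3.8 with $c=\epsilon/\nu$ and $y=1/2$ gives

$$\epsilon\,p^\top(\epsilon I+\nu J)^{-1}p\le\frac12+\frac{\epsilon r^2}{\sigma^2}+\frac{\epsilon\mu}{4\nu}.$$

Also, $C_{aa}\ge1/(C^{-1})_{aa}=\nu/(\nu+\tau)$, so that

$$1-\sigma C_{aa}\le\tau\Big(1+\frac{\mu(1-\tau)}{\nu+\tau}\Big).$$

Inserting these bounds and $r^2\le\mu^2$ into equation 3.9 yields

$$2\nu\Gamma_a\le1+\frac\sigma{2\epsilon}+\frac\mu\nu\left[\frac{\mu\nu}\sigma+\frac\sigma4+\frac{\nu(1-\tau)}{\nu+\tau}\right].$$

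The first term in the bracket is at most 1 by assumption. The second is at most $\sigma/(4\epsilon)$. The third is at most

$$\frac{1-\tau}{1+\tau}=\frac\sigma{(1+\tau)^2}\le\frac{\sigma}{4\epsilon}.$$

Hence $2\nu\Gamma_a\le(1+\sigma/(2\epsilon))(1+\mu/\nu)=2/(\nu\omega_*)$. ∎

**3.3 Convergence and Rate.** We now combine the two quadratic forms $P$ and $U$.

**Theorem 1.** *Let $J\in\mathcal J(\sigma,\mu)$ with $\mu(1-\mu)\le\sigma<1$, and let*

$$0<\omega<(1-\mu)^2\,\frac{4(1-\sigma)}{2-\sigma}.$$

*Then, for every $h$ and every initialization, the random-order LiCD algorithm converges to $x^*$ in mean square and almost surely. With $\eta=1-\omega/(\nu^2\omega_*)$, $\kappa=\eta\nu/6$, and $\lambda=\lambda_{\min}(J)$,*

$$\mathbb E\|\hat x^{(k)}-x^*\|_J^2\le\frac{U(e^{(0)})}{\kappa\epsilon}\left(1-\frac{\omega\kappa\epsilon^2\lambda}{M}\right)^k.\tag{3.10}$$

**Proof.** Convergence follows from lemmas 1, 2, and 5.

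For the rate, put $Q=P+\kappa U$. Lemma 2 gives $\kappa U\le Q\le U/\epsilon$. For $e=u_a$, we have $x=b_i$ and $\|(I-W)\delta\|^2=D_{ii}+1\le2$, so that $U(u_a)\le3/\nu$. By equations 2.3 and 3.1, the right side of equation 2.2 is at most

$$\omega\Big[-\eta\|\delta\|^2+\frac{3\omega\kappa}\nu\|\delta\|^2-2\kappa\big(\|Jx\|^2+\epsilon\|\delta\|^2\big)\Big].$$

The first two terms have a nonpositive sum, because $\omega<2$. Since $\lambda\le1$,

$$U\le\|Jx\|^2/\lambda+2\|\delta\|^2\le\frac2{\epsilon\lambda}\big(\|Jx\|^2+\epsilon\|\delta\|^2\big).$$

The right side of equation 2.2 is thus at most $-\omega\kappa\epsilon^2\lambda Q$. Iteration gives equation 3.10. ∎

**Remark 1.** Since $\sigma$ is only an upper bound, the requirement $\sigma\ge\mu(1-\mu)$ can always be met by raising $\sigma$ to $1/4$. A suitable $\omega$ therefore exists whenever $\max_iD_{ii}<1$. As $D_{ii}\le\rho(R)^2$, this covers every walk-summable matrix and every matrix on which the synchronous Jacobi algorithm converges.

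**Remark 2.** For fixed $(\sigma,\mu,\omega)$, equation 3.10 contracts the error by a factor $1-\Omega(\lambda)$ per $M$ transmissions, whatever the graph. This is the order of the bound of Leventhal and Lewis (2010) for one sweep of the randomized Gauss-Seidel algorithm with broadcasts.

## 4 Sharpness of the Convergence Condition

The worst matrices are close to Gram matrices of tight frames with small coherence.

**Lemma 6.** *For every $\sigma_0>0$, there are positive-definite matrices $J_n$ with unit diagonal, for $n$ a large power of 2, with the following properties as $n\to\infty$:*

1. *The largest off-diagonal magnitude $\mu_n$ tends to 0.*
2. *$D=\sigma_nI$, where $\sigma_n\to\sigma_0$.*
3. *$J_n$ has two distinct eigenvalues. One is $1/n$, and the other tends to $1+\sigma_0$.*
4. *For each $c>0$, the diagonal of $(cI+J_n)^{-1}$ is constant, and its value tends to*

$$\frac{c+\sigma_0}{c(c+1+\sigma_0)}.\tag{4.1}$$

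**Proof.** See the appendix.

**Theorem 2.** *Let $0<\mu<1$.*

*(a) If $0<\sigma<1$ and $\omega_*(\sigma)<\omega<2$, there is a matrix $J\in\mathcal J(\sigma,\mu)$ on which the random-order LiCD algorithm has unbounded $\mathbb E\|\hat x^{(k)}-x^*\|^2$ for every $z^{(0)}\ne z^*$.*

*(b) If $\sigma>1$, there are a matrix $J\in\mathcal J(\sigma,\mu)$ and an initialization for which $\mathbb E\hat x^{(k)}$ diverges for every $\omega>0$.*

**Proof.** (a) Choose $0<\sigma_0<\sigma$ with $\omega>\omega_*(\sigma_0)$, and take $J_n$ from lemma 6. For large $n$, this matrix lies in $\mathcal J(\sigma,\mu)$, and $L$ is stable by lemma 2.

Apply section 3.2 with parameters $(\sigma_n,\mu_n)$, and put $\tau_n=\sqrt{1-\sigma_n}$, with limit $\tau_0$. The last term of equation 3.4 now vanishes, and $\|I-W\|\le1+\mu_n$. Equation 3.3 therefore gives the reverse bound

$$\Gamma_a\ge\frac{\Phi(s_n)}{2\tau_n(1+\mu_n)},\qquad s_n=\frac{\tau_n}{1+\mu_n}.$$

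Since $\|W\|\to0$, while $\|WH\|$ and $\|J_n\|$ stay bounded, we have at $s=s_n$, in operator norm,

$$C=\frac{I}{1+\tau_0}+o(1),\qquad Z=\frac{\tau_0^2I+J_n}{\tau_0}+o(1).$$

The vector $g$ is supported on $\{i,j\}$ and has norm at most $\mu_n$. Thus $p=b_i+o(1)$ and $q=o(1)$, uniformly in $a$. For $c=\tau_0^2$, expression 4.1 equals $1/(2\tau_0^2)$. Lemma 4 now gives

$$\min_a\Gamma_a\ge\frac12\Big(1+\frac{\sigma_0}{2(1-\sigma_0)}\Big)-o(1)=\frac1{\omega_*(\sigma_0)}-o(1).$$

Also, $B_{aa}=1/(1-r^2)\to1$ uniformly. Lemma 1b therefore applies for large $n$.

(b) Take $J_n$ with $1<\sigma_0<\sigma$, and let $v$ be a unit eigenvector for the eigenvalue $1/n$. At $s=(\sigma_0-1)/2$ and for large $n$,

$$v^\top Zv\le1+\frac1{ns}-\frac{\sigma_n}{1+s(1+\mu_n)}<0.$$

Since $Z\to I$ as $s\to\infty$, there are $s>0$ and $Y\ne0$ with $ZY=0$. By equation 3.6, the vector $e=CWHY$ satisfies $H^\top e=Y$. Hence $(I+s(I-W))e=WHH^\top e$, which means that $Le=se$. Starting from this error, $\mathbb Ex^{(k)}=(1+\omega s/M)^kY$. ∎

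Setting $\omega=1$ in theorems 1 and 2 gives the threshold of the unmodified algorithm.

**Corollary 1.** *For each $0<\sigma<2/3$, there is a $\mu>0$ such that the unrelaxed random-order LiCD algorithm converges in mean square on all of $\mathcal J(\sigma,\mu)$. For $\sigma>2/3$, there is no such $\mu$.*

For example, theorem 1 permits $\omega=1$ for $(\sigma,\mu)=(0.35,0.2)$, $(0.55,0.1)$, and $(0.65,0.01)$.

## 5 Comparison with the Jacobi and Min-Sum Algorithms

**5.1 The Jacobi Algorithm.** With $B=I$, equation 2.1 is what becomes of the Gauss-Seidel algorithm when a node informs one neighbor at a time. Here our method gives the exact worst-case bound, with no correction for large entries. Put

$$\omega_{\rm J}(\sigma)=\frac{2(2+\sigma)}{2+2\sigma+\sigma^2}.$$

**Theorem 3.** *Let $\sigma\ge2/3$ and $0<\mu<1$.*

*(a) If $0<\omega\le\omega_{\rm J}(\sigma)$, the random-order Jacobi algorithm converges to $x^*$, in mean square and almost surely, for every $J\in\mathcal J(\sigma,\mu)$ and every initialization.*

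*(b) If $\omega_{\rm J}(\sigma)<\omega<2$, there is a $J\in\mathcal J(\sigma,\mu)$ on which $\mathbb E\|\hat x^{(k)}-x^*\|^2$ is unbounded for every $z^{(0)}\ne z^*$.*

*In particular, for $\omega=1$, mean-square convergence holds on the whole class if and only if $\sigma\le\sqrt2$.*

**Proof.** The nonzero eigenvalues of $WHH^\top$ are those of $R$. Each eigenvalue of $L$ is thus $-1$ or an eigenvalue of $-J$, so $L$ is stable.

Define $\Delta$ and $X$ as in section 3.2. Equation 3.2 now reads $(1+s)\Delta=WHX-u_a$. Applying $H^\top$ gives $X=s(sI+J)^{-1}b_i$. For $s=\mathrm i\theta$, diagonalizing $J$ shows that $\|X\|^2=\operatorname{Re}X_i$. Taking squared norms, we obtain

$$(1+\theta^2)\|\Delta\|^2\le\operatorname{Re}(1+\sigma X_i-2rX_j).$$

With $T=(I+J)^{-1}$, equation 3.3 gives

$$2\Gamma_a\le1+\sigma T_{ii}-2rT_{ij}=1+\sigma p^\top Tp-\frac{r^2}\sigma T_{jj},\tag{5.1}$$

with equality when $D=\sigma I$.

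(a) We have $T_{jj}\ge1/(I+J)_{jj}=1/2$. Use equation 3.8 with $c=1$ and $y=(1+r^2/\sigma)/(2+\sigma)$, and drop the strictly negative term in $r^4$. This gives

$$2\Gamma_a<1+\frac{\sigma(1+\sigma)}{2+\sigma}+r^2\Big(\frac1{2\sigma}-\frac2{2+\sigma}\Big).$$

The last term is nonpositive for $\sigma\ge2/3$. Hence $\Gamma_a<1/\omega_{\rm J}(\sigma)$, and lemma 1a applies.

(b) Choose $0<\sigma_0<\sigma$ with $\omega>\omega_{\rm J}(\sigma_0)$, and take $J_n$ from lemma 6. Equation 5.1 holds with equality for $\sigma_n$ in place of $\sigma$. Moreover, $|rT_{ij}|\le\mu_n$, and $T_{ii}\to(1+\sigma_0)/(2+\sigma_0)$ by expression 4.1. Thus $\Gamma_a\to1/\omega_{\rm J}(\sigma_0)$ uniformly in $a$, and lemma 1b applies for large $n$. ∎

**5.2 The Min-Sum Algorithm.** At a fixed point of the min-sum algorithm, the quadratic parts of the messages determine numbers $c_{ji}$ with

$$c_{ji}=1-\sum_{v\in N(j)\setminus i}J_{vj}^2/c_{vj}.$$

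We call the fixed point admissible if all $c_{ji}>0$, so that the minimizations defining the messages are well posed. Malioutov et al. (2006) showed that such a fixed point need not exist. We record a simple quantitative form of their observation.

**Lemma 7.** *If $|J_{ij}|\le\mu$ for $i\ne j$, and $D_{ii}>1/4+\mu^2$ for all $i$, then there is no admissible fixed point.*

**Proof.** Otherwise, $c=\max c_{ji}$ satisfies $c\le1-(\min_iD_{ii}-\mu^2)/c$. This gives $\min_iD_{ii}-\mu^2\le c(1-c)\le1/4$, a contradiction. ∎

No schedule or relaxation can remove this obstruction. By lemma 6, it occurs in $\mathcal J(\sigma,\mu)$ for every $\sigma>1/4$ and every $\mu$. For small entries, the worst-case thresholds of the three unrelaxed algorithms are therefore strictly ordered:

| Algorithm | Numbers per message | Threshold for $\sigma$ |
|---|---|---|
| Min-sum | 2 | at most $1/4$ |
| LiCD | 1 | $2/3$ |
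| Jacobi | 1 | $\sqrt2$ |

**Remark 3.** The separation already appears on a sparse graph. Take a periodic $\ell\times\ell$ grid with $\ell\ge3$, join each node to its eight surrounding nodes, and set $J_{ij}=1/5$ on every edge. The adjacency eigenvalues have the form $(1+2\cos\alpha)(1+2\cos\beta)-1\ge-4$, so $J\succeq I/5$.

Here $\rho(R)=\rho(\bar R)=8/5$, so $J$ is not walk-summable and the synchronous Jacobi algorithm diverges. The synchronous LiCD algorithm also diverges, since it multiplies a constant error vector by $-7/6$. The min-sum algorithm has no admissible fixed point, since $D_{ii}=0.32>0.29$. However, $(1-\mu)^2\omega_*(0.32)>1.03$. By theorem 1, the unmodified LiCD algorithm converges in random order, at a rate per $M$ transmissions that does not depend on $\ell$.

## 6 Conclusion

Under independent uniform updates, the LiCD algorithm converges under a local condition on the squares of the matrix entries, in addition to positive definiteness. The resulting bound on the relaxation factor is sharp as the entries become small. The guarantee covers matrices on which the min-sum algorithm has no admissible fixed point.

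Our converse results concern first and second moments and do not establish almost sure divergence. The exact dependence of the LiCD threshold on $\mu$ also remains open. Finally, the proofs use the independence of successive edge choices, so they do not cover the random-walk schedule in the experiments of Zhang and Heusdens (2012a).

## Appendix: Proof of Lemma 6

Let $n=2^\ell$, and index the nodes by $\mathbb F_2^\ell$. Form a set $A\subseteq\mathbb F_2^\ell$ by including each element independently with probability $1/(1+\sigma_0)$. The matrix

$$\Pi_{vw}=\frac1n\sum_{\xi\in A}(-1)^{\xi\cdot(v+w)}$$

is an orthogonal projection with constant diagonal $\pi_n=|A|/n$. It has at most $n$ distinct entries, and those off the diagonal have mean zero. By Hoeffding's inequality, each entry differs from its mean by more than $n^{-1/3}$ with probability at most $2\exp(-2n^{1/3})$. For large $n$, we can therefore fix $A$ so that all entries are within $n^{-1/3}$ of their means.

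Define

$$J_n=\Big(1-\frac1n\Big)\frac{\Pi}{\pi_n}+\frac1nI.$$

This matrix is positive definite with unit diagonal, and properties 1 and 3 are immediate. Since $\Pi^2=\Pi$, the off-diagonal squares in each row sum to $(1-1/n)^2(1/\pi_n-1)$, which tends to $\sigma_0$. This is property 2.

Finally, $(cI+J_n)^{-1}$ is a linear combination of $\Pi$ and $I-\Pi$. Its diagonal is therefore constant, and it tends to

$$\frac{\sigma_0}{1+\sigma_0}\cdot\frac1c+\frac1{1+\sigma_0}\cdot\frac1{c+1+\sigma_0}=\frac{c+\sigma_0}{c(c+1+\sigma_0)}.\qquad∎$$
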